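\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

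\title{Unperturbed Riemannian Momentum Escapes Gapped Saddles of\\ Analytic Functions in Time Logarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We analyse \emph{RISD}, a heavy-ball method on an $m$-dimensional submanifold of Euclidean space whose momentum coefficient takes one of three values, according to the length of the last step. Only the initial position and velocity are random. We assume that the manifold and the objective are real-analytic with normalized complex bounds. We also assume that, on each connected component of the set where the gradient norm is below $\varepsilon$, either the Hessian spectrum stays above $-\lambda$, or it keeps a gap of width $\lambda$ just above an eigenvalue that is at most $-\lambda$. For suitable parameters we prove that, with high probability, most of the first $T$ iterates are $(\varepsilon,\lambda)$-second-order stationary, where $T=\mathrm{poly}(1/\varepsilon,1/\lambda)\log m$. The polynomial has high degree, but the dependence on the dimension is logarithmic, as it is for methods that keep injecting noise. On a family satisfying the same assumptions with $1/\varepsilon$ and $1/\lambda$ polynomial in $m$, gradient descent and momentum methods with fixed bounds on the step-size and on the coefficient (below one), restarted or not, need $e^{\Omega(m)}$ iterations.
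\end{abstract}

\section{Introduction}

Many optimization problems on spheres and on Stiefel and Grassmann manifolds have harmless local minimizers and a great many saddle points \cite{absil,boumal}. Their dimension is typically large. A useful first-order method must therefore get past the saddles in a number of iterations that hardly grows with the dimension.

The simplest candidate is gradient descent,
\[
x_{n+1}=\exp_{x_n}\bigl(-\alpha\grad f(x_n)\bigr).
\]
With a small step-size and a random start it almost surely avoids converging to a strict saddle \cite{lee}. However, it can take exponentially long to pass a chain of saddles \cite{du}. While the iterates wait at one saddle, they contract onto the stable manifold of the next, and the initial randomness is lost. The established remedy is to add fresh noise during the run. This gives iteration counts that are polylogarithmic in the dimension \cite{jin,sun,cb19}.

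Momentum is a different remedy. Jolaoso, Ndlovu and Aphane \cite{jna} recently proposed RIAG-R, a Riemannian inertial method in which the momentum coefficient is a function of the last step length and is reset to zero when the momentum points uphill. Their experiments single out saddle-rich problems on the sphere as the place where this control matters. Their theory does not distinguish saddles from minimizers. This leaves the following question.
\begin{quote}
\emph{Can control of the momentum through the step length replace injected noise, without giving up a logarithmic dependence on the dimension?}
\end{quote}

We show that it can, for analytic problems whose saddles have a spectral gap. The feedback has to work in the opposite direction to that of \cite{jna}: short steps keep all their momentum, long steps lose some, and no step loses more than half. We call the resulting scheme RISD (Riemannian Inertial method with Speed-triggered Damping).

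The proof controls the derivative of the current state with respect to the initial state. Following phase-space volume would cost a factor $m$ in the exponent at every damped step, so we follow the length of curves. Few steps are damped, and between them the motion is slow and nearly linear. We show that such motion hardly folds an analytic curve, with constants that do not depend on the dimension. Hence the derivative grows subexponentially for most starting points. The iteration preserves a symplectic form up to a scalar, so the same is true of the inverse derivative. A long stay near a gapped saddle would contradict these two bounds.

\subsection{Relation to existing first-order methods}

\emph{Methods without noise.} Almost sure avoidance of strict saddles is known for gradient descent \cite{lee}, for a line-search variant \cite{musat}, and for momentum methods \cite{oneill,dixit}. Local exit times are estimated in \cite{dixit} under conditions on how the trajectory enters the neighbourhood of a saddle. Exponential lower bounds for gradient descent appear in \cite{du,zuo}. Global bounds that are logarithmic in the dimension have been obtained for particular models, such as phase retrieval \cite{chen}. We know of no such bound for an unperturbed method on a general class of landscapes.

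\emph{Methods with noise.} The dependence on the dimension was reduced from polynomial \cite{ge} to polylogarithmic \cite{jin}, and this was extended to manifolds \cite{sun,cb19} and to accelerated methods \cite{jnj,cb23}. These results need neither analyticity nor a spectral gap, and their dependence on $\varepsilon$ and $\lambda$ is much better than ours. What we remove is the noise.

\emph{Borrowed tools.} Damping as a feedback of the velocity is studied in \cite{abc}. Conformal symplecticity of the heavy-ball method is discussed in \cite{franca}, and energy estimates based on the trapezoidal rule or on the Verlet scheme appear in \cite{mt,orvieto}. Our covering lemma is a one-dimensional analytic case of Yomdin's reparametrization method \cite{yomdin87,yomdin91}. The closest precedent for our strategy is Burguet's use of that method to bound Lyapunov exponents of Lebesgue-typical points by entropy \cite{burguet}. That result is asymptotic and concerns a fixed smooth map. Our quadratic form is in the spirit of logarithmic convexity \cite{agmon} and of indefinite Lyapunov forms \cite{lewowicz}.

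\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Subexponential sensitivity.} Under the analytic bounds of Assumption~\ref{ass:an} alone, with probability $1-p$ the linearization of RISD over any stretch of a run of length $T$ has norm at most $e^{CT^{20/21}\log T}(m/(pr_0))^{C}$. Here $r_0$ is the radius of the random start and $C$ is absolute (Theorem~\ref{thm:sens}).
\item \textbf{Saddle escape in time logarithmic in the dimension.} If the gap condition of Assumption~\ref{ass:gap} also holds, then a run of length $\mathrm{poly}(1/\varepsilon,1/\lambda)\log(m/(pr_0))$ consists mostly of $(\varepsilon,\lambda)$-second-order stationary points, with probability $1-p$ (Theorem~\ref{thm:main}).
\item \textbf{An exponential separation.} The same class contains problems on which RISD is polynomial, while gradient descent and RIAG-R with any fixed parameters are exponential (Proposition~\ref{prop:lower}).
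\end{enumerate}

Section~\ref{sec:prelim} collects geometric facts and two general lemmas. Section~\ref{sec:alg} describes and analyses RISD. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:concl} concludes.

\section{Geometric and Analytic Preliminaries}\label{sec:prelim}

The letters $c$ and $C$, and the symbol $O(\cdot)$, stand for positive absolute constants that may change from line to line. They never depend on a dimension. Norms are Euclidean or Hermitian norms and the associated operator norms. We use Cauchy's estimate: if a holomorphic vector-valued map is bounded by $B$ on a ball of radius $r$, then its differential at the centre has norm at most $B/r$.

\begin{definition}\label{def:adm}
Let $\M\subset\R^N$ be a closed submanifold of dimension $m\ge1$ with the induced metric. We call $\M$ \emph{admissible} if every point at distance less than $1$ from $\M$ has a unique nearest point $\pi(x)\in\M$, and $\pi$ extends holomorphically to $\Omega=\{\zeta\in\Cx^N:\dist(\zeta,\M)<1\}$ with $\norm{D\pi}\le2$.
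\end{definition}

Let $\M$ be admissible. By Cauchy's estimate, $\norm{D^2\pi},\norm{D^3\pi}\le C$ within distance $1/2$ of $\M$. For $x\in\M$, the map $\Pi_x=D\pi(x)$ is the orthogonal projector onto $T_x\M$. Differentiating $\gamma=\pi(\gamma)$ twice shows that geodesics solve
\begin{equation}\label{eq:geo}
\ddot\gamma=D^2\pi(\gamma)[\dot\gamma,\dot\gamma].
\end{equation}
We regard $T\M$ as a subset of $\R^{2N}$. Differentiating $d=D\pi(x)d$ gives
\begin{equation}\label{eq:tan}
T_{(x,d)}(T\M)=\bigl\{(y,\;w+D^2\pi(x)[y,d]):\ y,w\in T_x\M\bigr\},
\end{equation}
where $D^2\pi(x)[y,d]$ is normal to $\M$. The geodesic flow is $\G(x,s)=(\gamma(1),\dot\gamma(1))$ with $\gamma(t)=\exp_x(ts)$. It preserves the canonical symplectic form of $T\M$, which is the restriction of
$\omega((y,w),(y',w'))=\inner{y}{w'}-\inner{w}{y'}$.

\begin{lemma}\label{lem:flow}
There is an absolute $c_1\in(0,1/8]$ such that $\G$ extends holomorphically to the complex set $\{\dist(x,\M)<1/4,\ \norm{s}<c_1\}$, and on this set
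$D\G(x,s)(y,w)=(y+w,w)+O(\norm{s}\,\norm{(y,w)})$.
\end{lemma}

\begin{proof}
Solve \eqref{eq:geo} with complex data. While $\dist(\gamma,\M)\le1/2$ we have $\norm{\ddot\gamma}\le C\norm{\dot\gamma}^2$. For small $c_1$ the solution therefore exists on $[0,1]$, satisfies $\norm{\dot\gamma}\le2\norm{s}$, and is holomorphic in the data. A variation $Y$ satisfies $\norm{\ddot Y}\le C\norm{s}(\norm{Y}+\norm{\dot Y})$, and Gr\"onwall's inequality gives the claim.
\end{proof}

Near a point of small gradient, the linearized heavy-ball iteration is a three-term recursion. To write it as such, put $[u,y]=(y,y-u)\in\R^{2N}$, so that $u$ and $y$ are the previous and the current displacement. The norm of $[u,y]$ is comparable to $\norm{u}+\norm{y}$.

\begin{lemma}[A monotone quadratic form]\label{lem:form}
Let $A$ be symmetric with spectrum in $[1,3]$, let $q\in(1,2]$, and put $a=q+q^{-1}$. For $\xi=[u,y]$ define
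\[
\T_A\xi=[y,\,Ay-u],\qquad R\xi=Ay-qa\,u,\qquad
Q(\xi)=\inner{Au}{y}-\tfrac a2\bigl(q\norm{u}^2+q^{-1}\norm{y}^2\bigr).
\]
Then $\T_A\xi=[y,\,q^2u+R\xi]$ and
\begin{equation}\label{eq:id}
Q(\T_A\xi)-q^2Q(\xi)=\tfrac12(1-q^{-2})\norm{R\xi}^2 .
\end{equation}
If $a$ is at distance at least $\kappa\in(0,1]$ from the spectrum of $A$, then
\begin{equation}\label{eq:two}
Q(\T_A^2\xi)-q^4Q(\xi)\ge c\,(q-1)\kappa^2\norm{\xi}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y^+=Ay-u$. Since $qa=1+q^2$, we have $R\xi=y^+-q^2u$. Substituting $Ay=y^++u$ in both forms shows that the left side of \eqref{eq:id} equals
\[
\tfrac12(1-q^{-2})\norm{y^+}^2+(1-q^2)\inner{u}{y^+}+\tfrac12(q^4-q^2)\norm{u}^2,
\]
which is the right side.

Put $e_1=R\xi$ and $e_2=R\T_A\xi$. By \eqref{eq:id}, the left side of \eqref{eq:two} is at least $c(q-1)(\norm{e_1}^2+\norm{e_2}^2)$. The definitions give
\[
Ay=a(qu)+e_1,\qquad A(qu)=ay+q^{-1}(e_2-Ae_1).
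\]
Adding and subtracting, both $(A-a)(y+qu)$ and $(A+a)(y-qu)$ are $O(\norm{e_1}+\norm{e_2})$. Hence $\kappa\norm{\xi}\le C(\norm{e_1}+\norm{e_2})$.
\end{proof}

\begin{definition}
Let $\gamma$ be a curve in $\R^{2N}$ and let $S$ be a set of parameters. An interval $I=[t_0-\ell,t_0+\ell]$ with $t_0\in S$ has \emph{size at most $\rho$} for $\gamma$ if $\gamma$ extends holomorphically to the disc $|t-t_0|<2\ell$ and satisfies $\norm{\gamma(t)-\gamma(t_0)}\le\rho$ there.
\end{definition}

By Cauchy's estimate, such an interval has $\int_I\norm{\gamma'}\le2\rho$. We prove the next lemma in full because its independence of $N$ is essential. The proof uses Markov's inequality \cite{be}: a real polynomial $P$ of degree at most $n$ satisfies $\max_J|P'|\le2n^2|J|^{-1}\max_J|P|$ on every interval $J$. Taking inner products with unit vectors extends this to vector-valued polynomials.

\begin{lemma}[Covering]\label{lem:cover}
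Let $b\ge2$ be an integer, $\eta=e^{-b}$ and $\kappa\ge1$. In each of the following cases $S\cap I$ is covered, up to a finite set, by the stated number of intervals of size at most $\eta$.
\begin{enumerate}[label=(\roman*)]
\item If $I$ has size at most $\kappa\eta$, then $9\kappa$ intervals suffice.
\item If $I$ has size at most $1$ and $\norm{\gamma(t)-\gamma(t_0)}\le\kappa\eta$ for $t\in S\cap I$, then $C\kappa b^3$ intervals suffice.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D'$ be the disc $|t-t_0|\le3\ell/2$.

(i) On $D'$ we have $\norm{\gamma'}\le2\kappa\eta/\ell$. Cut $I$ into $\lceil8\kappa\rceil$ cells of length at most $\ell'=\ell/(4\kappa)$. In each cell that meets $S$, choose a point of $S$ and take the interval of half-length $\ell'$ around it. Its disc lies in $D'$, and its size is at most $\eta$.

(ii) Let $P$ be the Taylor polynomial of $\gamma-\gamma(t_0)$ at $t_0$ of degree $n=10b$. The error on $D'$ is at most $4(3/4)^{n+1}\le\eta/4$. So $S\cap I$ lies in $\{t\in I:\norm{P(t)}^2\le(2\kappa\eta)^2\}$. This set is defined by one real polynomial inequality of degree at most $2n$, so it consists of at most $2n+1$ closed intervals or points.

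Let $J$ be one of the intervals. Markov's inequality gives $\norm{P^{(k)}}\le2\kappa\eta\,(2n^2/|J|)^k$ on $J$ for every $k$. Put $\ell'=|J|/(32\kappa n^2)$. For $t_1\in J$ and complex $t$ with $|t-t_1|<2\ell'$, Taylor's formula yields
\[
\norm{P(t)-P(t_1)}\le2\kappa\eta\,(e^{1/(8\kappa)}-1)\le\eta/2 .
\]
Such $t$ lie in $D'$, so $\norm{\gamma(t)-\gamma(t_1)}\le\eta$. Cut $J$ into $\lceil32\kappa n^2\rceil$ cells and choose centres as in (i).
\end{proof}

\section{The RISD Algorithm}\label{sec:alg}

We wish to minimize $f:\M\to\R$, starting near an arbitrary point $o\in\M$.

\begin{assumption}[Analytic bounds]\label{ass:an}
The manifold $\M$ is admissible, and $\hat f=f\circ\pi$ extends holomorphically to $\Omega$ with $\norm{\nabla^2\hat f}\le1$. Moreover $f\ge f_*$ on $\M$ and $f(o)-f_*\le1$.
\end{assumption}

The unit constants are a normalization. Suppose the extensions exist within distance $r$ of $\M$, with $\norm{D\pi}\le2$ and $\norm{\nabla^2\hat f}\le L$. Then we dilate $\M$ by $1/r$ and divide $f$ by $\max\{Lr^2,f(o)-f_*\}$. In this way the assumption covers every analytic function on a compact analytic submanifold. Euclidean space is admissible. Spheres and Stiefel manifolds become admissible after dilation by an absolute constant, as the power series of $\pi(X)=X(X^\top X)^{-1/2}$ in $X^\top X-I$ shows.

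Let $\lambda_1(x)\le\dots\le\lambda_m(x)$ be the eigenvalues of $\Hess f(x)$, and put $\lambda_{m+1}=+\infty$.

\begin{assumption}[Gapped saddles]\label{ass:gap}
There are $\varepsilon,\lambda\in(0,1]$ such that each connected component of $U=\{x\in\M:\norm{\grad f(x)}<\varepsilon\}$ is of one of two types:
\begin{enumerate}[label=(\alph*)]
\item $\lambda_1>-\lambda$ throughout the component;
\item for some index $i$, both $\lambda_i\le-\lambda$ and $\lambda_{i+1}-\lambda_i\ge\lambda$ hold throughout the component.
\end{enumerate}
\end{assumption}

Points in components of type (a) are \emph{$(\varepsilon,\lambda)$-second-order stationary}. Every Morse--Bott function on a compact manifold satisfies Assumption~\ref{ass:gap} for small enough $\lambda$ and $\varepsilon$, with $i$ the index of the nearby critical manifold. The assumption also allows degenerate saddles, since it constrains the spectrum at one place only.

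On $\M$ we have $\grad f=\nabla\hat f$. Write $H(x)=\Pi_x\nabla^2\hat f(x)\Pi_x$, which is $\Hess f(x)$ extended by zero on the normal space. Differentiating $\hat f=\hat f\circ\pi$ twice gives
\begin{equation}\label{eq:H}
\norm{\nabla^2\hat f(x)-H(x)}\le C\norm{\grad f(x)}.
\end{equation}
For $\phi(t)=f(\exp_x(ts))$ we have $\phi''=\nabla^2\hat f[\dot\gamma,\dot\gamma]$. So $|\phi''|\le\norm{s}^2$ and, by \eqref{eq:geo} and Cauchy's estimate, $|\phi'''|\le C\norm{s}^3$. Consequently $\norm{\grad f}^2\le2(f-f_*)$, and for an absolute $C_1\ge1$,
\begin{equation}\label{eq:trap}
\phi(1)-\phi(0)\le\tfrac12\bigl(\phi'(0)+\phi'(1)\bigr)+\min\bigl\{\tfrac14\norm{s}^2,\;C_1\norm{s}^3\bigr\}.
\end{equation}

\subsection{Algorithm Description}

\begin{algorithm}[H]
\caption{RISD: Riemannian Inertial method with Speed-triggered Damping}\label{alg}
\DontPrintSemicolon
\textbf{Parameters:} centre $o$, radius $r_0$, step-size $\alpha$, thresholds $0<\delta\le\theta\le\frac12$, horizon $T$\;
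\textbf{Initialize:} draw $\zeta=(v,v')$ uniformly from the ball of radius $r_0$ in $T_o\M\times T_o\M$; set $x_0=\pi(o+v)$ and $d_0=\Pi_{x_0}v'$\;
\For{$n=0,1,\dots,T$}{
$\mu_n\leftarrow1$ if $\norm{d_n}\le\delta$;\quad $\mu_n\leftarrow1-\theta$ if $\delta<\norm{d_n}\le\theta$;\quad $\mu_n\leftarrow\frac12$ if $\norm{d_n}>\theta$\;
$s_n\leftarrow\mu_nd_n-\alpha\grad f(x_n)$\;
$(x_{n+1},d_{n+1})\leftarrow\G(x_n,s_n)$\;
}
\textbf{Output:} $x_0,\dots,x_T$\;
\end{algorithm}

\medskip
For steps shorter than the injectivity radius, $d_n=-\log_{x_n}(x_{n-1})$, as in \cite{jna}. In Euclidean space the update is $x_{n+1}=x_n+\mu_n(x_n-x_{n-1})-\alpha\nabla f(x_n)$. Throughout we choose
\begin{equation}\label{eq:par}
\alpha=\alpha_0,\qquad 0<r_0\le\alpha_0,\qquad 0<\theta\le c_0,\qquad T\ge\theta^{-6},\qquad \delta=T^{-1/3},
\end{equation}
where $\alpha_0$ and $c_0$ are sufficiently small absolute constants. We fix $\alpha_0$ in the next paragraphs and in Lemma~\ref{lem:energy}. Later constants may depend on it, and $c_0$ is chosen last.

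\begin{remark}[The three regimes]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{No damping at low speed.} Waiting at a saddle does not erase the initial randomness.
\item \textbf{Weak damping at intermediate speed.} This removes energy without destroying the instability of a saddle.
\item \textbf{Strong damping at high speed.} This dominates the discretization error. Unlike a restart, it is invertible.
\end{enumerate}
\end{remark}

\subsection{Convergence Analysis}

Assumption~\ref{ass:an} and the choice \eqref{eq:par} are in force for the rest of this section. Write $g_n=\grad f(x_n)$, $\sigma_n=\norm{d_n}$ and $z_n=(x_n,d_n)$. Then $\sigma_{n+1}=\norm{s_n}$, so
\begin{equation}\label{eq:g}
\alpha\norm{g_n}\le\sigma_n+\sigma_{n+1}.
\end{equation}
Let $\I(\zeta)=z_0$ be the initialization map. It is holomorphic, with first and second derivatives bounded by $C$, on a complex ball of absolute radius, and $D\I(0)$ is the inclusion. We take $\alpha_0$ so small that, on the ball of radius $5\alpha_0$, the map $\I$ varies by at most $1$ and $\norm{D\I(\zeta)e}\ge\norm{e}/2$ for all $e$. Finally, put
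\[
\K=\{(x,d)\in T\M:\ \norm{d}\le c_1/4,\ \ \alpha\norm{\grad f(x)}\le c_1/4\}.
\]

\begin{lemma}[Few steps are damped]\label{lem:energy}
For every initial draw, $z_n\in\K$ for $0\le n\le T$. Among these indices, at most $CT^{5/6}$ have $\sigma_n>\delta$, and at most $C\theta^{-2}$ have $\sigma_n>\theta$.
\end{lemma}

\begin{proof}
Write $1-\mu_n=\vartheta_n=\vartheta(\sigma_n)$, where $\vartheta$ is a nondecreasing step function. The function $\psi(\sigma)=\int_0^\sigma t\vartheta(t)\,dt$ is convex and has subgradient $\sigma\vartheta(\sigma)$ at $\sigma$. Define
\[
G_n=f(x_n)+\frac{\norm{s_n}^2}{2\alpha}+\frac{\inner{g_n}{s_n}}2
=f(x_n)+\frac{\mu_n^2\sigma_n^2}{2\alpha}-\frac{\mu_n\inner{g_n}{d_n}}2,
\qquad E_n=G_n+\frac{\psi(\sigma_n)}{2\alpha}.
\]
Let $\epsilon_n=\min\{\sigma_n^2/4,C_1\sigma_n^3\}$. Applying \eqref{eq:trap} to the step from $x_{n-1}$ to $x_n$ gives
$f(x_n)+\sigma_n^2/(2\alpha)-\inner{g_n}{d_n}/2\le G_{n-1}+\epsilon_n$. Therefore
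\[
G_n-G_{n-1}\le\epsilon_n-\frac{\vartheta_n}{2\alpha}\bigl((1+\mu_n)\sigma_n^2-\alpha\inner{g_n}{d_n}\bigr).
\]
Since $|\phi''|\le\sigma_n^2$ along this step and $\alpha g_{n-1}=\mu_{n-1}d_{n-1}-s_{n-1}$,
\[
\alpha\inner{g_n}{d_n}\le\alpha\inner{g_{n-1}}{s_{n-1}}+\alpha\sigma_n^2\le\sigma_n(\sigma_{n-1}-\sigma_n)+\alpha\sigma_n^2 .
\]
By convexity, $\vartheta_n\sigma_n(\sigma_{n-1}-\sigma_n)\le\psi(\sigma_{n-1})-\psi(\sigma_n)$. As $\mu_n\ge\alpha$, we obtain
$E_n\le E_{n-1}+\epsilon_n-\vartheta_n\sigma_n^2/(2\alpha)$.
In each of the three regimes $\epsilon_n\le C_1\delta^3+C_1\vartheta_n\sigma_n^2$. So, if $1/(2\alpha)\ge C_1+1$,
\[
E_n\le E_{n-1}-\vartheta_n\sigma_n^2+C_1\delta^3 .
\]
Next, $f_*\le f(\exp_{x_n}(s_n/2))\le f(x_n)+\inner{g_n}{s_n}/2+\norm{s_n}^2/8$, so $E_n-f_*\ge\sigma_{n+1}^2/(4\alpha)$. Since $f(o)-f_*\le1$ and $r_0\le\alpha$, we have $f(x_0)-f_*\le C$, $\norm{g_0}\le C$ and $\norm{s_0}\le C\alpha$. Hence $E_0-f_*\le C$. Using $T\delta^3=1$,
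\[
\frac{\sigma_{n+1}^2}{4\alpha}+\sum_{k=1}^n\vartheta_k\sigma_k^2\le C\qquad(0\le n\le T),
\]
with $C$ independent of $\alpha$. For small $\alpha_0$ all these speeds are at most $c_1/8$, and \eqref{eq:g} gives $z_n\in\K$. The two counts are at most $1+C/(\theta\delta^2)\le CT^{5/6}$ and $1+C/\theta^2$.
\end{proof}

For a fixed $\mu\in[\frac12,1]$, define the one-step map and the matrix
\[
\Phi_\mu(x,d)=\G\bigl(x,\mu d-\alpha\nabla\hat f(x)\bigr),\qquad A(x)=2I-\alpha\nabla^2\hat f(x).
\]

\begin{lemma}[The one-step maps]\label{lem:maps}
There are absolute $\varrho>0$ and $\Lambda\ge2$ such that $\Phi_\mu$ is holomorphic on the complex $\varrho$-neighbourhood of $\K$, with $\norm{D\Phi_\mu}\le\Lambda$ and $\norm{D^2\Phi_\mu}\le C$. For $(x,d)\in\K$ and $s=\mu d-\alpha\grad f(x)$,
\begin{equation}\label{eq:lin}
\norm{D\Phi_\mu(x,d)-\T_{A(x)}}\le C(1-\mu+\norm{s}).
\end{equation}
On $T\M$ we have $\Phi_\mu^*\omega=\mu\,\omega$.
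\end{lemma}

\begin{proof}
Take $\varrho=c_1/16$. Within $2\varrho$ of $\K$, the argument of $\G$ lies in the domain of Lemma~\ref{lem:flow}. That lemma and Cauchy's estimate give the derivative bounds. The lemma also gives
$D\Phi_\mu(x,d)(y,w)=(y+w',w')+O(\norm{s}\,\norm{(y,w)})$, where $w'=\mu w-\alpha\nabla^2\hat f(x)y$.
For $\mu=1$ the main term is $\T_{A(x)}(y,w)$, and \eqref{eq:lin} follows. Finally, scaling $d$ by $\mu$ multiplies the canonical one-form by $\mu$, subtracting $\alpha\grad f$ changes it by an exact form, and $\G$ is symplectic.
\end{proof}

Two orbits can separate by a factor $e^{cb}$ in $b$ steps. The next lemma shows that they do not, if they start very close and both stay slow for much longer.

\begin{lemma}[Slow orbits separate slowly]\label{lem:slow}
There are absolute $b_0$ and $c_2>0$ with the following property. Let $b\ge b_0$ be an integer with $\delta\le c_2b^{-7}$. Let $(z_k)$ and $(z_k')$, $0\le k\le b^2$, be two orbits of $\Phi_1$ in $\K$ whose velocities have norm at most $\delta$. If $\norm{z_0'-z_0}\le e^{-b}$, then
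\[
\norm{z_k'-z_k}\le Cb^{3/2}e^{-b}\qquad(0\le k\le b).
\]
\end{lemma}

\begin{proof}
Both orbits stay within $r=C(e^{-b}+b^2\delta)$ of $z_0$. By the choice of $b_0$ and $c_2$, we may assume that $b^5r$ is smaller than any prescribed absolute constant. By Lemma~\ref{lem:maps}, $D\Phi_1=\T+O(r)$ on the ball of radius $r$ around $z_0$, where $\T=\T_{A(x_0)}$.

Apply Lemma~\ref{lem:form} with $A=A(x_0)$ and $q=e^{1/b}$. Put $X_k=e^bq^{-k}(z_k'-z_k)$ and $W=\max_k\norm{X_k}$. Then $\norm{X_0}\le1$ and $\norm{X_{b^2}}\le2r\le1$. The mean value formula gives
\[
X_{k+1}=q^{-1}\T X_k+O(rW).
\]
By \eqref{eq:id}, $Q(X_{k+1})\ge Q(X_k)+cb^{-1}\norm{RX_k}^2-CrW^2$. Summing over $k<b^2$,
\[
\sum_k\norm{RX_k}^2\le Cb\,(1+b^2rW^2).
\]
Use the norm $|[u,y]|=q\norm{u}+\norm{y}$. The formula $\T\xi=[y,q^2u+R\xi]$ gives $|q^{-1}\T\xi|\le|\xi|+\norm{R\xi}$. Summing this and applying Cauchy--Schwarz,
\[
W\le C+C\sum_k\norm{RX_k}+Cb^2rW\le Cb^{3/2}+C\bigl(b^{5/2}r^{1/2}+b^2r\bigr)W .
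\]
The last term is at most $W/2$, so $W\le Cb^{3/2}$. For $k\le b$ we have $q^k\le e$, which finishes the proof.
\end{proof}

Call $\boldsymbol\mu=(\mu_0,\dots,\mu_{T-1})$ the \emph{itinerary} of a run. By Lemma~\ref{lem:energy}, at most $K=CT^{5/6}$ of its entries differ from $1$. So at most $(2T+1)^K$ itineraries occur. For a fixed itinerary, define the smooth maps
\[
\Psi^{\boldsymbol\mu}_n=\Phi_{\mu_{n-1}}\circ\dots\circ\Phi_{\mu_0}\circ\I .
\]

\begin{lemma}[Length of image curves]\label{lem:length}
Fix an itinerary $\boldsymbol\mu$, a time $n\le T$, and a line $t\mapsto\zeta_*+te$ in $T_o\M\times T_o\M$ with $\norm{e}=1$. Let $S$ be the set of $t$ for which $\zeta_*+te$ lies in the sampling ball and produces the itinerary $\boldsymbol\mu$. Put $\gamma_k(t)=\Psi^{\boldsymbol\mu}_k(\zeta_*+te)$. Then
\[
\int_S\norm{\gamma_n'(t)}\,dt\le\exp\bigl(CT^{20/21}\log T\bigr).
\]
\end{lemma}

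\begin{proof}
Assume $S\neq\emptyset$. Put
\[
b=\lfloor c_2^{1/7}T^{1/21}\rfloor,\qquad\eta=e^{-b},\qquad j=\lfloor b/(2\log\Lambda)\rfloor .
\]
Then $\delta\le c_2b^{-7}$. Since $T\ge c_0^{-6}$, we may assume $b\ge b_0$, $1\le j\le b$ and $\Lambda^j\eta\le e^{-b/2}<\varrho$.

We move forward in time while maintaining a cover of $S$, up to a finite set, by intervals of size at most $\eta$ for $\gamma_k$. At time $0$, an interval of half-length $2r_0$ centred in $S$ covers $S$ and has size at most $1$. By Lemma~\ref{lem:cover}(i) we may replace it by $9e^b$ intervals of size at most $\eta$.

Let $I$ be an interval of the cover at time $k<n$, with centre $t_0\in S$. The points $\gamma_{k+i}(t_0)$ are actual states of the algorithm, so they lie in $\K$. By Lemma~\ref{lem:maps} and induction on $i$, the interval $I$ has size at most $\Lambda^i\eta$ for $\gamma_{k+i}$, for all $i\le\min\{j,n-k\}$. We now make one of two moves.

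\emph{Long move.} Suppose that $k+b^2<n$ and $\mu_k=\dots=\mu_{k+b^2}=1$. For $t\in S\cap I$, the orbits with parameters $t$ and $t_0$ satisfy the hypotheses of Lemma~\ref{lem:slow} from time $k$ on. Hence $\norm{\gamma_{k+j}(t)-\gamma_{k+j}(t_0)}\le Cb^{3/2}\eta$. As $I$ has size at most $1$ for $\gamma_{k+j}$, Lemma~\ref{lem:cover}(ii) replaces it by $Cb^{9/2}$ intervals of size at most $\eta$ at time $k+j$.

\emph{Short move.} Otherwise, Lemma~\ref{lem:cover}(i) replaces $I$ by $9\Lambda$ intervals of size at most $\eta$ at time $k+1$.

The choice of move depends only on $\boldsymbol\mu$, $k$ and $n$. There are at most $T/j$ long moves and at most $(b^2+1)(K+1)$ short moves. The logarithm of the number of intervals at time $n$ is therefore at most
\[
C\Bigl(b+\frac{T\log b}{b}+b^2T^{5/6}\Bigr)\le CT^{20/21}\log T,
\]
because $\frac2{21}+\frac56<\frac{20}{21}$. Each interval contributes at most $2\eta$ to the integral.
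\end{proof}

For an actual run and $0\le k\le n\le T$, let $B_{k,n}$ be the restriction of
$D\Phi_{\mu_{n-1}}(z_{n-1})\cdots D\Phi_{\mu_k}(z_k)$ to $T_{z_k}(T\M)$.

\begin{theorem}[Subexponential sensitivity]\label{thm:sens}
Let Assumption~\ref{ass:an} and \eqref{eq:par} hold, and let $p\in(0,1)$. With probability at least $1-p$,
\begin{equation}\label{eq:S}
\log\norm{B_{k,n}}\le\mathcal S:=C\Bigl(T^{20/21}\log T+\log\frac{m}{p\,r_0}\Bigr)\qquad\text{for all }0\le k\le n\le T .
\end{equation}
\end{theorem}

\begin{proof}
Fix an orthonormal basis $e_1,\dots,e_{2m}$ of $T_o\M\times T_o\M$, and let $\boldsymbol\mu(\zeta)$ be the itinerary produced by $\zeta$. The projection of the sampling ball along $e_i$ has volume at most $m/r_0$ times the volume of the ball, since the ball contains a double cone over it. Integrate along lines parallel to $e_i$, use Lemma~\ref{lem:length}, and sum over itineraries. This gives
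\[
\mathbb E\,\bigl\lVert D\Psi_n^{\boldsymbol\mu(\zeta)}(\zeta)e_i\bigr\rVert\le\frac{m}{r_0}(2T+1)^K\exp\bigl(CT^{20/21}\log T\bigr).
\]
The map $D\I(\zeta)$ is a bijection onto $T_{z_0}(T\M)$ whose inverse has norm at most $2$. Hence $\norm{B_{0,n}}\le2\sum_i\norm{D\Psi_n^{\boldsymbol\mu(\zeta)}(\zeta)e_i}$. Summing over $i$ and $n$ and applying Markov's probability inequality proves \eqref{eq:S} for $k=0$.

It remains to bound the inverses. Let $\xi=(y,\,w+D^2\pi(x_0)[y,d_0])$ be a tangent vector at $z_0$, as in \eqref{eq:tan}. The tangent vector $\xi'=(-w,\,y-D^2\pi(x_0)[w,d_0])$ satisfies
\[
\norm{\xi'}\le C\norm{\xi},\qquad\omega(\xi,\xi')=\norm{y}^2+\norm{w}^2\ge c\norm{\xi}^2 .
\]
By Lemma~\ref{lem:maps}, $B_{0,k}$ multiplies $\omega$ by $\mu_0\cdots\mu_{k-1}\ge2^{-K}$. Thus
\[
c\,2^{-K}\norm{\xi}^2\le\omega(B_{0,k}\xi,B_{0,k}\xi')\le C\norm{B_{0,k}\xi}\,\norm{B_{0,k}}\,\norm{\xi}.
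\]
So $B_{0,k}$ is invertible and $\norm{B_{0,k}^{-1}}\le C2^K\norm{B_{0,k}}$. Since $B_{k,n}=B_{0,n}B_{0,k}^{-1}$, the theorem follows after enlarging $C$.
\end{proof}

We now use the gap. The next lemma allows the iterates to drift arbitrarily far within a component, and it allows any number of weakly damped steps.

\begin{lemma}[Gapped saddles are unstable]\label{lem:unstable}
Let Assumption~\ref{ass:gap} also hold, and let $\theta\le c_0\min\{\varepsilon,\lambda^3\}$. Suppose that $\sigma_k\le\theta$ for $n\le k\le n+\tau$, where $\tau\ge1$ and $n+\tau\le T$. Then $x_n,\dots,x_{n+\tau}$ lie in one component of $U$. If this component has type (b), then with $l=\lfloor\tau/2\rfloor$,
\[
\norm{B_{n,n+2l}}^2\ge c\lambda\,(1+c\sqrt\lambda)^{4l}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:g} and $\norm{\Hess f}\le1$, the gradient norm is at most $C\theta<\varepsilon$ along the broken geodesic from $x_n$ to $x_{n+\tau}$. This proves the first claim.

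Let $i$ be the index in (b). For $n\le k\le n+\tau$ put
\[
A_k=A(x_k),\qquad a_k=2-\alpha\bigl(\lambda_i(x_k)+\lambda/2\bigr),\qquad q_k+q_k^{-1}=a_k,\quad q_k\in(1,2].
\]
Let $Q_k$ be the form of Lemma~\ref{lem:form} for $A_k$ and $q_k$. The number $\lambda_i(x_k)+\lambda/2$ is at distance at least $\lambda/2$ from the spectrum of $H(x_k)$, including its zero eigenvalues. By \eqref{eq:H}, $a_k$ is then at distance at least $\alpha\lambda/4$ from the spectrum of $A_k$. Also $q_k-1\ge\sqrt{a_k-2}\ge c\sqrt\lambda$.

These data vary slowly. We have $\norm{A_{k+1}-A_k}\le C\theta$, and hence $\norm{H(x_{k+1})-H(x_k)}\le C\theta$ by \eqref{eq:H}. Being negative, $\lambda_i(x_k)$ is also the $i$th smallest eigenvalue of $H(x_k)$, so Weyl's inequality gives $|a_{k+1}-a_k|\le C\theta$. Since $dq/da=(1-q^{-2})^{-1}\le C\lambda^{-1/2}$, we get
\[
|Q_{k+1}(\xi)-Q_k(\xi)|\le C\theta\lambda^{-1/2}\norm{\xi}^2 .
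\]
By \eqref{eq:lin}, $D\Phi_{\mu_k}(z_k)=\T_{A_k}+O(\theta)$ for $k<n+\tau$. So every linearized orbit $\xi_k=B_{n,k}\xi_n$ satisfies $\xi_{k+2}=\T_{A_k}^2\xi_k+O(\theta\norm{\xi_k})$ when $k+2\le n+\tau$. By \eqref{eq:two}, for small $c_0$,
\[
Q_{k+2}(\xi_{k+2})\ge q_k^4Q_k(\xi_k)+\bigl(c\lambda^{5/2}-C\theta\lambda^{-1/2}\bigr)\norm{\xi_k}^2\ge q_k^4Q_k(\xi_k).
\]

Let $e\in T_{x_n}\M$ be a unit eigenvector for $\lambda_i(x_n)$. Then
$Q_n([e,q_ne])=q_n(\inner{A_ne}{e}-a_n)=q_n\alpha\lambda/2$.
By \eqref{eq:tan}, there is $\xi_n\in T_{z_n}(T\M)$ within $C\theta$ of $[e,q_ne]$. It has $\norm{\xi_n}\le C$ and $Q_n(\xi_n)\ge c\lambda$. Iterate the last inequality $l$ times and use $Q_k(\xi)\le C\norm{\xi}^2$.
\end{proof}

\begin{theorem}[Second-order iteration complexity]\label{thm:main}
Let Assumptions~\ref{ass:an} and~\ref{ass:gap} hold. Run Algorithm~\ref{alg} with the parameters \eqref{eq:par} and $\theta\le c_0\min\{\varepsilon,\lambda^3\}$, and let $p\in(0,1)$. With probability at least $1-p$, all but at most
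\begin{equation}\label{eq:main}
\frac{C}{\theta^{2}\sqrt\lambda}\Bigl(T^{20/21}\log T+\log\frac{m}{p\,r_0}\Bigr)
\end{equation}
of the iterates $x_0,\dots,x_T$ satisfy
\[
\norm{\grad f(x_n)}<\varepsilon,\qquad\lambda_1(x_n)>-\lambda .
\]
In particular, let $\beta\in(0,1)$ and $\Theta=\beta^{-1}\theta^{-2}\lambda^{-1/2}$. There are at most $\beta T$ exceptional iterates as soon as
\[
T\ge C\Bigl(\Theta^{22}+\Theta\log\frac{m}{p\,r_0}\Bigr).
\]
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:sens}. By Lemma~\ref{lem:energy}, at most $C\theta^{-2}$ indices have $\sigma_n>\theta$. The other indices form at most $C\theta^{-2}$ maximal blocks of consecutive integers. Count every block with a single index as exceptional.

By Lemma~\ref{lem:unstable}, each longer block $\{n,\dots,n+\tau\}$ lies in one component of $U$. If the component has type (a), all iterates of the block satisfy the conclusion. If it has type (b), Lemma~\ref{lem:unstable} and \eqref{eq:S} give
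\[
\tau\le C\lambda^{-1/2}\bigl(\mathcal S+1+\log(1/\lambda)\bigr)\le C\lambda^{-1/2}\mathcal S,
\]
where we used $1/\lambda\le T$. Adding up the exceptional indices gives \eqref{eq:main}. The last statement follows from $T^{-1/21}\log T\le CT^{-1/22}$.
\end{proof}

\begin{remark}
Under the last condition of the theorem, an iterate chosen uniformly at random is second-order stationary with probability at least $1-p-\beta$. No function value or Hessian is evaluated. The radius $r_0$ enters only through its logarithm. The theorem is stated in exact arithmetic, and it uses randomness in the initial velocity as well as in the position.
\end{remark}

\section{Examples}\label{sec:ex}

The first example shows that the constants in our assumptions can be independent of the dimension even when the saddles are arbitrarily degenerate. The second shows that the assumptions do not make the problem easy for other methods.

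\subsection{Sphere: the Rayleigh quotient}

\noindent\textbf{Problem setting.} Minimize $f(x)=x^\top\Sigma x$ on the unit sphere of $\R^{m+1}$, the saddle-rich test problem of \cite{jna}. Here $\Sigma$ is symmetric, $\norm{\Sigma}\le1$, and its two smallest eigenvalues $a_1<a_2$ differ by $\kappa$. The rest of the spectrum is arbitrary.

\smallskip
\noindent\textbf{Verification.} Since $\hat f(\zeta)=\zeta^\top\Sigma\zeta/\zeta^\top\zeta$, Assumption~\ref{ass:an} holds after rescaling by absolute constants. Before rescaling, $\grad f=2(\Sigma-f)x$ and $\Hess f=2\Pi_x(\Sigma-f)\Pi_x$. If $\norm{\grad f(x)}<\kappa/10$, then $f(x)$ is within $\kappa/20$ of an eigenvalue. So on each component of this set, one of two cases holds throughout.

If $f\le a_1+\kappa/20$, then $\lambda_1\ge-\kappa/10$.

Otherwise $h=f-a_1\ge19\kappa/20$. Let $v$ be a unit eigenvector for $a_1$ and put $t=\inner{v}{x}$, so that $|t|h\le\kappa/20$. Testing the Hessian on $v-tx$ gives $\lambda_1\le-2h(1-2t^2)\le-2h+\kappa/90$. Interlacing gives $\lambda_2\ge2(a_2-f)=-2h+2\kappa$. Hence $\lambda_1\le-\kappa$ and $\lambda_2-\lambda_1\ge\kappa$.

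\smallskip
\noindent\textbf{Results.} Assumption~\ref{ass:gap} holds with $\varepsilon$ and $\lambda$ comparable to $\kappa$, and with $i=1$. By Theorem~\ref{thm:main}, most iterates of a run of length $\mathrm{poly}(1/\kappa)\log(m/(pr_0))$ have $f\le a_1+\kappa/20$, with probability $1-p$. Specialized eigensolvers are much faster in $\kappa$. Logarithmic growth with the dimension is unavoidable for this problem, even for randomized algorithms with arbitrary matrix--vector products \cite{simchowitz}.

\subsection{Euclidean space: an analytic chain of saddles}

\noindent\textbf{Problem setting.} Fix $\bar\mu<1$ and $\bar\alpha>0$. Consider all iterations in $\R^m$ of the form
\begin{equation}\label{eq:class}
d_{n+1}=\mu_nd_n-\alpha_n\nabla f(x_n+\xi_nd_n),\qquad x_{n+1}=x_n+d_{n+1},
\end{equation}
where $0\le\xi_n\le\mu_n\le\bar\mu$ and $0\le\alpha_n\le\bar\alpha$ are chosen by any rule. This includes gradient descent, the heavy-ball and Nesterov methods with constant momentum, their restarted versions, and RIAG-R with any fixed parameters. The construction below is an analytic variant of the one in \cite{du}.

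\begin{proposition}\label{prop:lower}
For all $m\ge m_0(\bar\mu,\bar\alpha)$ there is $f:\R^m\to\R$ that satisfies Assumptions~\ref{ass:an} and~\ref{ass:gap} with $o=0$, $\varepsilon=cm^{-6}$ and $\lambda=cm^{-10}$, and has the following property. No run of \eqref{eq:class} with $\norm{x_0},\norm{d_0}\le1$ reaches an $(\varepsilon,\lambda)$-second-order stationary point within $e^{c'm}$ steps, where $c'>0$ depends only on $\bar\mu$.
\end{proposition}

\begin{proof}
\emph{A smooth chain.} Fix smooth even functions $\varphi,\chi:\R\to[0,1]$ that are monotone on $[0,\infty)$. Let $\varphi=0$ on $[0,2]$ and $\varphi=1$ on $[3,\infty)$. Let $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$, with $\chi'(t_*)<0$ at the point $t_*>0$ where $\chi=\frac12$. Put $u(t)=\int_0^t2r\chi(r)\,dr$ and $V(t)=t^2/2-u(t)$, and define
\[
f_0(x)=\tfrac12\norm{x}^2-\sum_{i=1}^mP_i(x)\,u(x^i),\qquad P_i(x)=\prod_{j<i}\varphi(x^j).
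\]
Each summand has partial derivatives up to order three bounded by $C$. So $\norm{\nabla^2f_0}\le Cm^2$, $\norm{D^3f_0}\le Cm^{5/2}$ and $f_0\ge-Cm$.

Suppose $\norm{\nabla f_0(x)}\le c_3$ for a small absolute $c_3$. Let $i$ be the first index with $|x^i|<3$, or $i=m+1$ if there is none. For $j<i$ we have $\partial_jf_0=V'(x^j)$, so $|x^j|$ is close to $t_*$ and $V''(x^j)\ge c_3$. If $i\le m$, then $\partial_if_0=-x^i-\varphi'(x^i)Z$ with $Z\ge0$, so $|x^i|\le c_3$. Near $x$, therefore,
\[
f_0=\sum_{j\le i}V(x^j)+\sum_{j>i}\tfrac12(x^j)^2 .
\]
The Hessian is diagonal. It has exactly one entry $-1$ if $i\le m$, and all its other entries are at least $c_3$.

\emph{Making it analytic.} Let $f_1$ be the convolution of $f_0$ with the centred Gaussian density of covariance $m^{-8}I$. The gradient and the Hessian change by $O(1/m)$, uniformly. The function $f_1$ is entire. Shifting the argument of the density by $\mathrm{i}y$ multiplies its modulus by $e^{m^8\norm{y}^2/2}$, so $\norm{\nabla^2f_1}\le Cm^2$ where $\norm{y}\le m^{-4}$. Put
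\[
f(x)=m^{-2}f_1(m^{-4}x),\qquad\nu=m^{-10},\qquad X=2m^4 .
\]
For large $m$, Assumption~\ref{ass:an} holds. Assumption~\ref{ass:gap} holds with $\varepsilon=c_3m^{-6}/2$ and $\lambda=c_3\nu/2$, because the number of negative eigenvalues is constant on each component. Every $(\varepsilon,\lambda)$-second-order stationary point has $|x^m|>X$.

For $|x^i|\le2$ we have $\partial_{ii}f_0=1-2P_i\in[-1,1]$, and this equals $1$ if also $|x^{i-1}|\le2$. Since $f$ is even in each coordinate, it follows that
\begin{equation}\label{eq:curv}
|x^i|\le X\ \Longrightarrow\ \partial_if(x)=h_i(x)\,x^i,\quad|h_i|\le2\nu,
\quad\text{and }h_i\ge\nu/2\text{ if also }i\ge2\text{ and }|x^{i-1}|\le X .
\end{equation}

\emph{The dynamics.} Put $k=2/(1-\bar\mu)$, so that $(1+k)\bar\mu\le k-1$. Let $M_n^i=\max_{0\le t\le k}|x_n^i+td_n^i|$. For large $m$ we have $M_0^i\le X/2$. Suppose $M_n^i\le X$, and let $a=\alpha_nh_i(x_n+\xi_nd_n)$. For $1\le\kappa\le1+k$,
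\[
x_n^i+\kappa d_{n+1}^i=(1-\kappa a)(x_n^i+td_n^i),\qquad t=\frac{\kappa(\mu_n-a\xi_n)}{1-\kappa a}.
\]
Since $|a|\le2\bar\alpha\nu$, we have $t\in[0,k]$ for large $m$. By \eqref{eq:curv},
\[
M_{n+1}^i\le\bigl(1+2(1+k)\nu\alpha_n\bigr)M_n^i,
\qquad\text{and}\qquad
M_{n+1}^i\le(1-\nu\alpha_n/2)M_n^i\ \text{ if also }M_n^{i-1}\le X .
\]
Let $n_i$ be the first $n$ with $M_n^i>X$, and put $n_0=0$. The second inequality shows that $n_i\ge n_{i-1}$, so we may assume all $n_i$ are finite. With $t_i=\nu\sum_{n<n_i}\alpha_n$, the two inequalities give
\[
X<\tfrac X2\exp\bigl(-\tfrac12t_{i-1}+2(1+k)(t_i-t_{i-1})\bigr),
\qquad\text{so}\qquad
t_i\ge\Bigl(1+\frac1{4(1+k)}\Bigr)t_{i-1}+\frac{\log2}{2(1+k)} .
\]
Hence $n_m\ge t_m/(\nu\bar\alpha)>e^{c'm}$ for large $m$. Before time $n_m$ we have $|x_n^m|\le X$.
\end{proof}

\noindent\textbf{Results.} On this function Theorem~\ref{thm:main} gives a bound polynomial in $m$ for RISD. Every method of the form \eqref{eq:class} needs exponentially many steps from every starting point that RISD might draw.

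\section{Conclusion}\label{sec:concl}

For analytic problems with gapped saddles, one random initial state can replace all later perturbations, and the dimension still enters only through its logarithm. The method is a heavy-ball iteration that compares the last step length with two thresholds. What matters is that damping is rare and never total. Methods whose momentum stays bounded away from one, including RIAG-R, can be exponentially slower on the same class.

\smallskip
\noindent\textbf{Future research.} The polynomial in $1/\varepsilon$ and $1/\lambda$ has a very high degree, which we have not tried to lower. We have not settled whether analyticity or the spectral gap can be dropped. It would also be useful to replace the exponential map by cheaper retractions and to remove the dependence of $\delta$ on the horizon.

\end{document}
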